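# A SHORT PROOF OF THE EXISTENCE OF EFFICIENT SOLUTIONS IN INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study a feasible, deterministic, non-stationary control problem over infinitely many periods, with compact metric state and action spaces, closed constraints, and continuous transitions and costs. A strategy is *efficient* if no state on its path can be reached at the same time for less. Schochetman and Smith proved that the efficient strategies form a non-empty compact set if, for infinitely many horizons, the map from feasible action sequences to terminal states is open. We give a short proof of this theorem from the definitions, using neither set-valued mappings nor the Maximum Theorem. An example shows that the openness hypothesis cannot be deleted. We also show that the hypothesis holds when all one-period transition functions are open, even if the available actions depend on the state. Finally, we verify it for production planning with bounded inventory, continuous costs and no backlogging.

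*Key words and phrases.* infinite horizon optimization, efficient solutions, open mappings, production planning.

## 1. Introduction

We study the choice of an infinite sequence of actions in a deterministic system whose constraints, dynamics and costs change over time. Total cost may be infinite for every strategy, and then it cannot be used to rank them. One may ask instead that a strategy reach each state on its path as cheaply as possible. This property is called *efficiency*, or finite optimality, and goes back to Halkin [3]; see also [4,5]. Its relation to other criteria is examined in [7], where existence is also treated under regularity conditions, and a stronger form of it is used for Markov decision processes in [8].

Existence of efficient strategies for discrete action and state spaces was shown in [5]. The main theorem of Schochetman and Smith [6, Theorem 3.5] extends this to compact metric spaces and continuous data, provided that the terminal state map is open for infinitely many horizons. Their proof, the simplest earlier one known to us, passes through the set-valued mapping that assigns to a finite strategy all strategies with the same terminal state. They show that this mapping is continuous, apply Berge's Maximum Theorem [1] to its minimizers, and then use a theorem on images of compact sets under upper semi-continuous mappings.

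In this paper, we prove the same theorem without any of these steps. A strategy fails to be efficient at a given horizon exactly when, for some number $r$, it has paid more than $r$ for a state that can be reached for less than $r$. If the terminal state map is open, this is visibly an open condition. The only facts we take from outside are the elementary ones about compact spaces: products and closed subsets are compact, and continuous real functions attain their minima.

Some of the ideas are inherited. Combining the Principle of Optimality with compactness is the plan of [5,6]. Inserting a threshold $r$ is a familiar way to prove semi-continuity of an infimum, and is related to one half of the Maximum Theorem. Covering a compact set by open sets of dominated points is the method of Bergstrom [2] and Walker [9]. Our contribution is to see that these devices, applied directly to the inefficient strategies, give the whole theorem.

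Section 2 describes the model. Section 3 contains the proof, followed by the example and the result on open transition functions. Section 4 treats production planning.

## 2. Problem Formulation

The system starts in a given state $s_0$, and we put $S_0=\{s_0\}$. The data for period $j=1,2,\ldots$ are:

- a compact metric space $Y_j$ of *actions*;
- a compact metric space $S_j$ of *states* ending the period;
- a closed set $D_j\subseteq S_{j-1}\times Y_j$ of *admissible* state-action pairs;
- a continuous *transition function* $f_j$ from $D_j$ onto $S_j$;
- a continuous *cost function* $c_j:D_j\to\mathbb R$.

We define recursively the set $F_N\subseteq Y_1\times\cdots\times Y_N$ of feasible $N$-horizon strategies, their terminal states $\sigma_N:F_N\to S_N$, and their costs $C_N:F_N\to\mathbb R$. Let $F_0$ consist of the empty sequence, with $\sigma_0=s_0$ and $C_0=0$. For $N\ge1$, let

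$$
\begin{aligned}
F_N&=\{(u,a)\in F_{N-1}\times Y_N:\ (\sigma_{N-1}(u),a)\in D_N\},\\
\sigma_N(u,a)&=f_N(\sigma_{N-1}(u),a),\\
C_N(u,a)&=C_{N-1}(u)+c_N(\sigma_{N-1}(u),a).
\end{aligned}\tag{1}
$$

The *feasible region* is

$$
X=\Big\{x\in\prod_{j=1}^\infty Y_j:\ (x_1,\ldots,x_N)\in F_N,\ \ \forall N\Big\}.
$$

Products carry the product topology, and subsets carry the relative topology. For $x\in X$, we write $\sigma_N(x)$ and $C_N(x)$ for the values of these functions at $(x_1,\ldots,x_N)$.

We assume throughout that $X\neq\emptyset$. In [6], every state is required to have an admissible action. This implies $X\ne\emptyset$, since actions may then be chosen one period at a time. Our setting therefore includes that of [6].

**2.1 Lemma.** *The functions $\sigma_N$ and $C_N$ are continuous on $F_N$ and on $X$, and $X$ is compact.*

*Proof.* By induction in (1), $\sigma_N$ and $C_N$ are compositions and sums of continuous functions, and $F_N$ is closed, being the inverse image of $D_N$ under a continuous map on the closed set $F_{N-1}\times Y_N$. Since projections are continuous, $\sigma_N$ and $C_N$ are continuous on $X$, and $X$ is an intersection of closed subsets of the compact space $\prod_j Y_j$. □

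## 3. Existence of Efficient Optima

**Efficiency:** A strategy $x\in X$ is *beaten at horizon $N$* by $y\in F_N$ if

$$
\sigma_N(y)=\sigma_N(x)\qquad\text{and}\qquad C_N(y)<C_N(x).
$$

Let $B_N$ be the set of all $x\in X$ that are beaten at horizon $N$. The set of *efficient* strategies is $X^e=X\setminus\bigcup_N B_N$.

We say that $\sigma_N$ is *open* if it maps open subsets of $F_N$ to open subsets of $S_N$. Our main purpose is to prove the following result, which is Theorem 3.5 of [6].

**3.1 Theorem.** *If $\sigma_N$ is open for infinitely many $N$, then $X^e$ is a non-empty, compact subset of $X$.*

*Proof.* Let $x$ be beaten at horizon $N$ by $y$, and put $z=(y_1,\ldots,y_N,x_{N+1},x_{N+2},\ldots)$. Since $\sigma_N(y)=\sigma_N(x)$, the strategies $z$ and $x$ have the same states, actions and costs in every later period. Hence $z\in X$, and $x$ is beaten by $(z_1,\ldots,z_M)$ at every horizon $M\ge N$. This shows that $B_N\subseteq B_{N+1}$. It also shows that a minimizer of $C_N$ on the compact set $X$ cannot lie in $B_N$, so that $B_N\neq X$.

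For $r\in\mathbb R$, let $T_{N,r}=\sigma_N(\{y\in F_N:C_N(y)<r\})$. Since $C_N(y)<C_N(x)$ if and only if some $r$ lies strictly between these two numbers,

$$
B_N=\bigcup_{r\in\mathbb R}\{x\in X:\ C_N(x)>r\ \text{ and }\ \sigma_N(x)\in T_{N,r}\}.\tag{2}
$$

If $\sigma_N$ is open, then each $T_{N,r}$ is open in $S_N$, and so $B_N$ is open in $X$.

Thus $\bigcup_N B_N$ is the union of an increasing sequence of open sets, none of which is all of $X$. Such a sequence cannot cover a compact space. The complement $X^e$ is therefore non-empty and closed, hence compact. □

*Remark.* In [6], the hypothesis is also phrased as lower semi-continuity of the set-valued mapping $\sigma_N^{-1}\circ\sigma_N$. This means that $\sigma_N^{-1}(\sigma_N(A))$ is open in $F_N$ for every open $A\subseteq F_N$. The proof covers this phrasing as it stands, because (2) requires only that each $\sigma_N^{-1}(T_{N,r})$ be open in $F_N$.

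*Remark.* The identity (2) takes the place of Lemmas 3.1–3.4 of [6] and of the theorems cited in their proofs. We never minimize over the strategies that reach a prescribed state. Consequently, there is no value function or set of minimizers whose dependence on the state has to be controlled.

We next show that compactness and continuity alone do not give existence.

**3.2 Example.** Let $S_j=\{0\}\cup\{1/n:n>j\}$ for $j\ge1$. In period 1, we choose any state in $S_1$ at no cost; that is, $Y_1=S_1$, $D_1=S_0\times Y_1$, $f_1(s_0,a)=a$ and $c_1=0$. In each period $j\ge2$ there is a single action, admissible in every state. It moves the state $1/j$ to $0$ at no cost, and leaves every other state unchanged at cost $j$. Since $1/j$ is isolated in $S_{j-1}$, the functions $f_j$ and $c_j$ are continuous. All assumptions of section 2 hold, and every state has an admissible action.

The feasible strategies are $x^0$, which starts with $0$, and $x^n$ for $n\ge2$, which starts with $1/n$. For $N\ge n\ge 2$,

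$$
\sigma_N(x^n)=\sigma_N(x^0)=0\qquad\text{and}\qquad C_N(x^n)=C_N(x^0)-n.
$$

Hence $x^2$ beats $x^0$ at horizon $2$, and $x^{n+1}$ beats $x^n$ at horizon $n+1$. Thus $X^e=\emptyset$. For each $N\ge2$, the map $\sigma_N$ fails to be open, since it sends the isolated point $(x^2_1,\ldots,x^2_N)$ of $F_N$ to the non-isolated point $0$ of $S_N$. □

The hypothesis of Theorem 3.1 can also be checked one period at a time. This was shown in [6, Theorem 3.7] under the restriction $D_j=S_{j-1}\times Y_j$. The same induction works without that restriction.

**3.3 Theorem.** *If each $f_j:D_j\to S_j$ is open, then each $\sigma_N$ is open, and $X^e$ is non-empty and compact.*

*Proof.* The map $\sigma_0$ between one-point spaces is open. Suppose that $\sigma_{N-1}$ is open. The sets $F_N\cap(U\times V)$, with $U$ open in $F_{N-1}$ and $V$ open in $Y_N$, form a base for the topology of $F_N$. By (1),

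$$
\sigma_N\big(F_N\cap(U\times V)\big)=f_N\big(D_N\cap(\sigma_{N-1}(U)\times V)\big).
$$

The right side is the image under $f_N$ of an open subset of $D_N$, and so is open. Hence $\sigma_N$ is open, and Theorem 3.1 applies. □

## 4. Application to Production Planning

We close with the single-product model of [6, section 4]. Suppose that:

- the initial inventory is $s_0=0$;
- demand in period $j$ is $d_j\ge0$, and backlogging is not allowed;
- the inventory ending period $j$ may not exceed $b_j>0$;
- the production and holding costs $p_j,h_j:[0,\infty)\to[0,\infty)$ are continuous.

In the notation of section 2, we take $S_j=[0,b_j]$, $Y_j=[0,b_j+d_j]$ and

$$
D_j=\{(s,a)\in S_{j-1}\times Y_j:\ 0\le s+a-d_j\le b_j\},
$$

with $f_j(s,a)=s+a-d_j$ and $c_j(s,a)=p_j(a)+h_j(s)$. Each $f_j$ is onto, since $f_j(0,d_j+t)=t$ for $t\in S_j$. Moreover $(d_1,d_2,\ldots)\in X$, so the assumptions of section 2 hold. The set $F_N$ is defined by linear inequalities, hence is convex, and

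$$
\sigma_N(y)=\sum_{j=1}^N(y_j-d_j)
$$

is affine. These two facts give a direct proof of Theorem 4.1 of [6].

**4.1 Theorem.** *In this model every $\sigma_N$ is open. Consequently, the efficient production plans form a non-empty, compact set.*

*Proof.* The plans $u=(d_1,\ldots,d_N)$ and $v=(d_1,\ldots,d_{N-1},d_N+b_N)$ belong to $F_N$, with $\sigma_N(u)=0$ and $\sigma_N(v)=b_N$. Let $U$ be open in $F_N$, let $y\in U$, and put $s=\sigma_N(y)$. By convexity, there is an $\varepsilon\in(0,1]$ such that $(1-t)y+tu$ and $(1-t)y+tv$ lie in $U$ for all $0\le t\le\varepsilon$. The images of these points under $\sigma_N$ fill the interval

$$
[\,s-\varepsilon s,\ \ s+\varepsilon(b_N-s)\,].
$$

This is a neighborhood of $s$ in $[0,b_N]$, including when $s=0$ or $s=b_N$. Thus $\sigma_N(U)$ is open, and Theorem 3.1 applies. □
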